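# Do More Negative Samples Hurt When Latent Classes Overlap?

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Dikkala and Kamath (ICML 2022) showed that when latent classes are equally likely and have disjoint supports, a single representation minimizes both the hinge and the logistic contrastive loss for every number $k$ of negative samples. What remains of this when the classes overlap? For the hinge loss we prove, with no assumption on the class distributions, that once $k$ is large enough every minimizer maps any two overlapping classes to the same vector, however slight the overlap. If the overlaps connect all the classes, the only minimizers are constant. For $C$ equally likely classes whose overlap graph has spectral gap $\lambda$, this holds as soon as $k\ge C\log(16C/\lambda^2)$. We determine the worst-case threshold asymptotically, and locate the threshold of each individual distribution in terms of its cuts. Under label noise, one additional negative takes the downstream accuracy from Bayes optimal to chance. The logistic loss, in contrast, tolerates small overlap uniformly in $k$.

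## 1 Introduction

Contrastive learning, or noise contrastive estimation (NCE), trains a representation $f$ on tuples $(x,x^+,x_1^-,\dots,x_k^-)$. The anchor $x$ and the positive $x^+$ are semantically related, and the $k$ negatives are independent draws from the data. The loss rewards $f$ for placing $x$ closer to $x^+$ than to any negative. How to choose $k$ is one of the basic design questions of the method.

Saunshi et al. (2019) and Ash et al. (2022) studied it in a model with latent classes. They argued that large $k$ is harmful because of *collisions*, which are negatives from the anchor's own class. Awasthi, Dikkala and Kamath (2022) objected that this evidence does not concern the representation that actually minimizes the loss. They proved that for equally likely classes with disjoint supports, and in large enough dimension, placing the classes at the vertices of a regular simplex is optimal for every $k$. Their theorem treats the hinge and logistic losses alike.

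They went on to ask about unequal class probabilities. We look at their other assumption. Ambiguous inputs and mislabeled examples both make classes overlap, and one might expect a little overlap to change little.

> *If the latent classes overlap, can more negative samples hurt the NCE optimal representation?*

**Our Contributions.** The answer depends on the loss.

- In Section 3.1 we show that, for the hinge loss, enough negatives *necessarily* merge all overlapping classes (Theorem 3.2). This holds for all class distributions and priors, every scale parameter and every dimension $d\ge2$. The number of negatives required is only logarithmic in the inverse strength of the overlap.
- In Section 3.2 we estimate the threshold of every distribution with a connected overlap graph (Theorem 3.4). We also show that our dimension-free bound has the optimal leading constant (Theorem 3.5).
- In Section 3.3 we find all the minimizers under uniform label noise, for both losses (Theorem 3.6). With ten classes and 1% noise, the hinge minimizers are Bayes optimal at $k=38$ and constant at $k=39$. The logistic minimizers do not depend on $k$. Theorem 3.7 gives downstream guarantees for arbitrary overlap.

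All results concern the population loss, minimized over all representations.

## 2 Contrastive Learning with Overlapping Latent Classes

We use the model of Saunshi et al. (2019). There is a set $\mathcal C$ of $C\ge2$ classes, a prior $\rho$ with full support, and a distribution $\mathcal D_c$ on an input space $\mathcal X$ for each class $c$. Put $\mathcal D=\sum_c\rho_c\mathcal D_c$. To generate a tuple, draw $c\sim\rho$, and then independently draw $x,x^+\sim\mathcal D_c$ and $x_1^-,\dots,x_k^-\sim\mathcal D$. Logarithms are natural. Throughout,

$$p:=\min_c\rho_c,\qquad N:=\frac1{\log(1/(1-p))}\in\Big[\frac1p-1,\ \frac1p\Big].$$

For uniform $\rho$, $N$ lies between $C-1$ and $C$.

**NCE objective.** A representation is a measurable map $f:\mathcal X\to\mathbb S^{d-1}$, where $d\ge2$. Its loss is

$$\mathcal L^{(k)}(f):=\mathbb E\,\ell(v_1,\dots,v_k),\qquad v_i:=f(x)^\top\big(f(x^+)-f(x_i^-)\big).$$

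For a scale $\beta>0$, the function $\ell$ is either the hinge loss $\max\{0,\max_i(1-\beta v_i)\}$ or the logistic loss $\log(1+\sum_ie^{-\beta v_i})$. A minimizer is called *NCE optimal*. Constant representations have hinge loss $1$.

We write $\mu_c:=\mathbb E_{\mathcal D_c}f$ for the class means and $W(f):=\mathbb E\|f(x)-\mu_c\|^2$ for the mean intraclass variance.

**Downstream supervised learning task.** The task is to predict $c$ from $f(x)$. Let $\mathrm{Err}(f)$ be the infimum of the error probabilities of the linear classifiers $x\mapsto\arg\max_c w_c^\top f(x)$.

**Overlap.** Let $\eta_c(x)=\Pr[c\mid x]$.

**Definition 2.1.** The *overlap graph* has vertex set $\mathcal C$. Distinct classes $a,b$ are adjacent if the weight $\omega_{ab}:=\mathbb E_{\mathcal D}[\eta_a\eta_b]$ is positive, that is, if $\mathcal D_a$ and $\mathcal D_b$ are not mutually singular.

For a connected component $T$ with $|T|\ge2$, let $\lambda_T$ be the largest number such that, conditionally on $c\in T$,

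$$\operatorname{Var}\big(\mathbb E[h(c)\mid x]\big)\le(1-\lambda_T)\operatorname{Var}h(c)\quad\text{for all real functions }h.\tag{1}$$

The *spectral gap* $\lambda$ is the least $\lambda_T$. If the graph has no edges, set $\lambda=1$.

The two variances in (1) differ by $\frac1{2\rho(T)}\sum_{a,b\in T}\omega_{ab}(h(a)-h(b))^2$. Hence $0<\lambda\le1$ for every model.

### 2.1 Related Work

Nozawa and Sato (2021) and Bao et al. (2022) relate the logistic NCE loss to the supervised loss by bounds that remain useful for large $k$. Jiang et al. (2023) and Nguyen et al. (2026) extend the description of optimal representations to hard-negative sampling and to imbalanced classes, respectively. The latter work shows that rare classes can merge when one class dominates, and it assumes that the input determines its label. Graphs that record overlap are central to the work of HaoChen et al. (2021) and Wang et al. (2022).

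The hinge loss above is the triplet loss with the hardest of $k$ negatives, which is known to produce constant embeddings in practice. Schroff et al. (2015) attribute this to bad local minima, and Xuan et al. (2020) analyze the gradients responsible. Xu et al. (2024) hypothesize that it occurs when the batch size greatly exceeds the dimension. Levi et al. (2021) prove that uniform label noise makes the triplet loss with one negative shrink each class to a point. Our subject is the merging of *different* classes as $k$ grows.

The closest classical result is the inconsistency of the multiclass hinge loss (Liu, 2007), which we discuss in Section 4.

## 3 Structural Results

### 3.1 Arbitrary latent classes

For almost every $x$, all the classes with $\eta_c(x)>0$ lie in one component of the overlap graph. Call it $T(x)$.

**Definition 3.1.** A representation is *component-indistinguishable* if it agrees almost everywhere with a function of $T(x)$.

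**Theorem 3.2.** *Consider the hinge loss with any $\beta>0$, in any latent class model. Suppose that*

$$k\ \ge\ N\log\min\Big\{\frac{20d}{\lambda},\ \frac{16}{p\lambda^2}\Big\}.\tag{2}$$

*Then for every representation $f$ there is a component-indistinguishable $\tilde f$, of the same dimension, with*

$$\mathcal L^{(k)}(\tilde f)\ \le\ \mathcal L^{(k)}(f)-\frac{\beta}{20d}\,W(f).$$

*NCE optimal representations exist, and all of them are component-indistinguishable. In particular, if the overlap graph is connected, they are exactly the almost everywhere constant maps.*

So under (2), no classifier built on an optimal representation has accuracy above $\sum_T\max_{c\in T}\rho_c$, however small the Bayes error is.

*Proof Sketch.* We map each component to the image of a random representative. Awasthi et al. (2022) introduced this rounding for single disjoint classes. For a component with several classes it has a cost, which we must offset.

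Let $V$ be the variance of the class means within the component. Separating these means helps only on tuples with no collision, and saves at most $2\beta(1-p)^kV$. On the other hand, $x^+$ is exchangeable with every colliding negative. When there are two collisions, the better one therefore outscores $x^+$, on average by

$$G=\tfrac12\,\mathbb E\,\big|f(x)^\top(f(y)-f(y'))\big|,\qquad x,y,y'\sim\mathcal D_c\text{ independent}.$$

The main step is the inequality $V\le\min\{5d/\lambda,\ 4/(p\lambda^2)\}\,G$. It shows that under (2) the penalty from collisions exceeds the saving. The full proof is in Appendix A.1.

The argument does not need finitely many classes. It also applies when $c$ is an image and $\mathcal D_c$ is the distribution of its augmentations.

**Theorem 3.3.** *Let $(\mathcal C,\rho)$ be any probability space. Suppose that the densities $d\mathcal D_c/d\mathcal D$ are jointly measurable and at most $B$, where $B\ge2$. Suppose also that (1) holds on $T=\mathcal C$, for bounded $h$, with a constant $\lambda\in(0,1]$. If $k\ge B\log\min\{20d/\lambda,\,16B/\lambda^2\}$, then the minimizers of the hinge NCE loss are exactly the almost everywhere constant maps.*

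### 3.2 The collapse threshold

We return to finitely many classes. Let $k^*$ be the least $k$ at which every representation that is not almost everywhere constant has hinge loss greater than $1$. The loss of a fixed representation is non-decreasing in $k$, so the same then holds for all $k\ge k^*$. By Theorem 3.2 and Lemma A.4, $k^*$ is finite if and only if the overlap graph is connected.

The threshold is governed by the set of classes that is both easiest to miss and best isolated. Put

$$\omega(S):=\sum_{a\in S,\ b\notin S}\omega_{ab},\qquad K:=\max_{\emptyset\ne S\subsetneq\mathcal C}\ \frac{\log(1/\omega(S))}{\log\big(1/(1-\rho(S))\big)}.$$

Thus $k\ge K$ says that, for every $S$, the probability that all negatives miss $S$ is at most the weight of its cut.

**Theorem 3.4.** *If the overlap graph is connected, then for all $\beta>0$ and $d\ge2$,*

$$K-N\log\frac6p\ \le\ k^*\ \le\ \Big\lceil\min\big\{K+N\log(20dC^5),\ \ 2K+N\log(16C^7)\big\}\Big\rceil.$$

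For fixed $\rho$ and $d$, this determines $k^*$ up to an additive constant, uniformly over all class distributions. Up to such a constant, raising the dimension can at most double the threshold. The next theorem shows that the doubling occurs.

**Theorem 3.5.** *For every $C\ge2$ and $\delta\in(0,1/2]$ there is a model with uniform $\rho$, a connected overlap graph, $\lambda\in[\delta/2,\delta]$ and $K=N\log(2C/\delta)$, such that for $d\ge2C^2/\delta^2$,*

$$k^*=(1+o(1))\,N\log\frac{C}{\lambda^2}.$$

*Here $o(1)\to0$ as $\delta\to0$, uniformly in $C$, $d$ and $\beta$.*

If $C$ and $d$ are instead held fixed, Theorem 3.4 gives $k^*=(1+o(1))N\log(1/\lambda)$ for the same models. So neither exponent of $\lambda$ in (2) can be lowered.

*Proof Sketch.* The lower bound in Theorem 3.4 uses a two-valued representation that encodes the Bayes classifier for $S$. The upper bound compares class means along paths of heavy edges. For Theorem 3.5 we build a representation in which all distinct inputs that share a class have the same inner product, so that collisions cost almost nothing. See Appendix A.2.

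### 3.3 Downstream performance with uniform classes

In the *label noise model*, $\rho$ is uniform and $\mathcal X$ is partitioned into $C$ cells, with an arbitrary distribution $\nu_a$ on cell $a$. For a noise level $\delta\in(0,1)$,

$$\mathcal D_c=(1-\delta)\nu_c+\frac\delta C\sum_a\nu_a.$$

A positive pair falls in two different cells with probability $\sigma:=(2\delta-\delta^2)(1-1/C)$. Call $f$ *$t$-equiangular* if it equals a vector $u_a$ almost everywhere on each cell $a$, with $u_a^\top u_b=1-t$ for $a\ne b$. The value $t=C/(C-1)$ gives the regular simplex.

**Theorem 3.6.** *In the label noise model, let $d\ge C$ and $k\ge2$.*

1. *For the hinge loss and $k<N\log(1/\sigma)$, the NCE optimal representations are exactly the $t$-equiangular ones with $t=\min\{\frac1\beta,\frac C{C-1}\}$.*
2. *For the hinge loss and $k>N\log(1/\sigma)$, they are exactly the almost everywhere constant maps.*
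3. *For the logistic loss and every $k\ge2$, they are exactly the $t$-equiangular ones with $t=\min\{\frac1\beta\log\frac{(1-\sigma)(C-1)}\sigma,\ \frac C{C-1}\}$.*

In cases 1 and 3 we have $t>0$, and the classifier $w_c=u_c$ is Bayes optimal. In case 2 the accuracy is $1/C$. For $C=10$ and $\delta=0.01$ we have $0.9^{39}<\sigma=0.01791<0.9^{38}$, which gives the example in the introduction.

A routine stability argument shows that the contrast between the losses does not rely on symmetry.

**Theorem 3.7.** *Let $\rho$ be uniform and $d\ge C$, and let the class distributions be arbitrary, with Bayes error $\varepsilon>0$. Suppose that $\mathcal L^{(k)}(f)\le\inf\mathcal L^{(k)}+\varepsilon$.*

1. *For the hinge loss with $\beta\ge1$, $\ \mathrm{Err}(f)\le5C\varepsilon\,e^{k/N}$.*
2. *For the logistic loss, $\mathrm{Err}(f)\le\kappa\,\varepsilon$, where $\kappa$ depends only on $\beta$ and $C$.*

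Fix $C$ and $d$, and suppose that every cut has weight of order $\varepsilon$. By Theorems 3.4 and 3.7, the accuracy for the hinge loss falls from nearly perfect to chance around $k=N\log(1/\varepsilon)$, in a window whose width does not depend on $\varepsilon$. Theorems 3.6 and 3.7 are proved in Appendix A.3.

## 4 Comparing our Results with Prior Work

**Comparing with prior empirical observations.** The collapse of hardest-negative mining is often treated as a failure of optimization. In this model, beyond $k^*$, collapse is the only global optimum. Our results support the view of Xu et al. (2024) that batch size and dimension both matter. Here, however, the dimension enters at most logarithmically, and no dimension prevents collapse. We have run no experiments, and the bound $B$ in Theorem 3.3 can be very large for practical augmentations.

**Comparing with prior theoretical observations.** Saunshi et al. (2019) and Ash et al. (2022) illustrate the harm from collisions on particular distributions and particular representations. Theorem 3.2 establishes it for unrestricted minimizers, as Awasthi et al. (2022) require, and for every distribution with overlap.

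Collisions are essential to the theorem. Remark A.5 gives a connected model in which constants are never optimal if negatives are drawn only from the other classes.

Liu (2007) showed that the multiclass hinge loss favors tied scores when no label has posterior probability above $1/2$. Applied to the task of finding $x^+$ among $k+1$ candidates, this makes constants optimal once $k\ge r_{\max}/r_{\min}$. Here $r$ is the density of a positive pair relative to $\mathcal D\times\mathcal D$. Under small label noise, that argument needs about $C/(2\delta)$ negatives, whereas the true threshold is about $N\log(1/\delta)$. When $r_{\min}=0$ it gives nothing. In fact Theorem 3.2 is false for unrestricted score functions (Remark A.5), so its proof has to use the inner product structure.

Two questions remain open here. We have not determined how the threshold moves from $K$ towards $2K$ in intermediate dimensions. We have also not optimized $\kappa$, which is exponential in $\beta$ in our proof.

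## A Proof of Structural Results

Fix a representation $f$, and put $g_c:=f-\mu_c$. For independent $x,y,y'\sim\mathcal D_c$, define

$$G_c:=\tfrac12\,\mathbb E\big|f(x)^\top(f(y)-f(y'))\big|=\mathbb E\max\{f(x)^\top f(y),\,f(x)^\top f(y')\}-\|\mu_c\|^2.\tag{3}$$

Let $G:=\mathbb E_{c\sim\rho}G_c$. For a tuple, put

$$\Delta:=\max_if(x)^\top f(x_i^-)-f(x)^\top f(x^+).$$

The hinge loss of the tuple is $(1+\beta\Delta)_+$.

### A.1 Arbitrary latent classes

**Lemma A.1.** *For independent $x,y\sim\mathcal D_c$,*

$$\text{(a) }\ \mathbb E|g_c(x)^\top g_c(y)|\le4G_c,\qquad\text{(b) }\ \mathbb E|\mu_c^\top g_c(y)|\le2G_c,\qquad\text{(c) }\ \mathbb E\|g_c(y)\|^2\le5d\,G_c.$$

*Proof.* Write $g=g_c$, and let $x',y'$ be further independent copies. We have

$$g(x)^\top g(y)=\mathbb E_{x',y'}\,(f(x)-f(x'))^\top(f(y)-f(y')).$$

Jensen's inequality and the triangle inequality give (a). Jensen's inequality also gives

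$$\mathbb E|\mu_c^\top g(y)|\le\mathbb E|\mu_c^\top(f(y)-f(y'))|\le2G_c,\tag{4}$$

which proves (b).

For (c), let $n=g/\|g\|$, with $n=0$ where $g=0$. Consider the $d\times d$ matrix $M=\mathbb E[g\,n^\top]$. By (a),

$$(\mathbb E\|g\|)^2=(\operatorname{tr}M)^2\le d\|M\|_F^2=d\,\mathbb E\big[g(x)^\top g(y)\cdot n(x)^\top n(y)\big]\le4d\,G_c.$$

Next, $\|g(y)\|^2=1-2\mu_c^\top f(y)+\|\mu_c\|^2$, and $(s-s')^2\le|s^2-s'^2|$ for $s,s'\ge0$. So by (4),

$$\operatorname{Var}\|g\|\le\tfrac12\,\mathbb E\big|\|g(y)\|^2-\|g(y')\|^2\big|\le2G_c.$$

Adding the two bounds gives $\mathbb E\|g\|^2\le(4d+2)G_c\le5dG_c$. ∎

**Lemma A.2.** *Suppose that (1) holds on $T=\mathcal C$ with constant $\lambda>0$, and that $r_c:=d\mathcal D_c/d\mathcal D\le B$ for all $c$. Let $\mu=\mathbb E_{\mathcal D}f$ and $V=\mathbb E_c\|\mu_c-\mu\|^2$. Then*

$$V\le\min\Big\{\frac{5d}\lambda,\ \frac{4B}{\lambda^2}\Big\}\,G.$$

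*Proof.* We may assume $V>0$. Put $m_c=\mu_c-\mu$ and

$$F(x)=\mathbb E[m_c\mid x]=\mathbb E_{b\sim\rho}[r_b(x)m_b].$$

Applying (1) to each coordinate gives $\mathbb E\|F\|^2\le(1-\lambda)V$. Under the joint law of $(c,x)$,

$$\mathbb E[F(x)^\top(f(x)-\mu)]=\mathbb E[m_c^\top(f(x)-\mu)]=V,\qquad\mathbb E[F(x)^\top m_c]=\mathbb E\|F\|^2.\tag{5}$$

Since $\mathbb E\|f-\mu\|^2=V+W(f)$, the first identity and Cauchy–Schwarz give $V^2\le(1-\lambda)V\,(V+W(f))$. Hence $\lambda V\le W(f)\le5dG$, by Lemma A.1(c).

For the dimension-free bound, subtract the two identities in (5):

$$\mathbb E[F(x)^\top g_c(x)]=V-\mathbb E\|F\|^2\ge\lambda V.\tag{6}$$

Fix $c$, and put $z_b=\mathbb E_{\mathcal D_c}[r_b\,g_c]$. Then

$$\mathbb E_{\mathcal D_c}[F^\top g_c]=\mathbb E_b[m_b^\top z_b]\le\sqrt{V\,\mathbb E_b\|z_b\|^2}.$$

We have $0\le\mathbb E_b[r_b(x)r_b(y)]\le B\,\mathbb E_b\,r_b(x)=B$. So Lemma A.1(a) gives

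$$\mathbb E_b\|z_b\|^2=\mathbb E_{x,y\sim\mathcal D_c}\big[g_c(x)^\top g_c(y)\cdot\mathbb E_b[r_b(x)r_b(y)]\big]\le4BG_c.$$

Averaging over $c$ and using (6), we get $\lambda V\le\sqrt{4BVG}$. ∎

**Lemma A.3.** *If $p\le1/2$ and $(1-p)^k\le1/32$, then $\Pr[\mathrm{Bin}(k,p)\ge2]\ge3/4$.*

*Proof.* Write $(1-p)^k=e^{-s}$, so that $s\ge kp$ and $s\ge\log32$. The complementary probability is

$$e^{-s}\Big(1+\frac{kp}{1-p}\Big)\le e^{-s}(1+2s)\le\frac{1+2\log32}{32}<\frac14.\qquad∎$$

**Proof of Theorem 3.2.** Let $R=\min\{5d/\lambda,\,4/(p\lambda^2)\}$, and note that $R\ge8$. Condition (2) says that $(1-p)^k\le1/(4R)$, so Lemma A.3 applies.

For each component $T$, let $\mathcal D_T$ be the law of $x$ given $c\in T$. Draw representatives $x_T^*\sim\mathcal D_T$ independently, and set $\tilde f(x)=f(x^*_{T(x)})$. Let $E$ be the event that some negative lies in the anchor's component.

*Tuples outside $E$.* Condition on the components of the anchor and of all the negatives. Let $I$ contain the index of the first negative from each component that occurs. Since $f(x)^\top f(x^+)\le1$, the loss of $f$ is at least

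$$\Big(1-\beta+\beta\max_{i\in I}f(x)^\top f(x_i^-)\Big)_+.$$

The points $x$ and $(x_i^-)_{i\in I}$ have the same joint law as the representatives of their components. So the expectation of this expression is the expected loss of $\tilde f$.

*Tuples in $E$.* Here the loss of $\tilde f$ is exactly $1$, and the loss of $f$ is at least $1+\beta\Delta$. Combining the two cases,

$$\mathcal L^{(k)}(f)-\mathbb E\,\mathcal L^{(k)}(\tilde f)\ \ge\ \beta\,\mathbb E[\mathbf 1_E\Delta].\tag{7}$$

*Bounding the right side of (7).* Condition on $c\in T$. Let $\mu_T,V_T,G_T$ be the quantities $\mu,V,G$ of the conditioned model. Its densities are at most $1/p$, so Lemma A.2 gives $V_T\le RG_T$. (If $|T|=1$, then $V_T=0$.) Given $c$, write

$$\mathcal D=p\,\mathcal D_c+\big(\rho(T)\mathcal D_T-p\,\mathcal D_c\big)+\big(\mathcal D-\rho(T)\mathcal D_T\big).$$

These three measures are nonnegative, and their masses do not depend on $c$. Generate each negative by first choosing one of them, which we call its *type*. Then $E$ is the event that some negative has type 1 or 2. Let $J\sim\mathrm{Bin}(k,p)$ count the negatives of type 1. Condition on all the types, and average over $c\in T$.

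- If $J\ge2$, keep only two negatives of type 1. By (3), the mean of $\Delta$ is at least $G_T$.
- If $J=1$, keep only that negative. The mean of $\Delta$ is at least $0$.
- If $J=0$ and $E$ holds, keep only one negative of type 2. Given $c$, its image under $f$ has mean $\mu_c-\frac{\rho(T)}{\rho(T)-p}(\mu_c-\mu_T)$. So the mean of $\Delta$ is at least $-\frac{\rho(T)}{\rho(T)-p}V_T$. This is at least $-2V_T$, because either $\rho(T)\ge2p$ or $V_T=0$.

Therefore

$$\mathbb E[\mathbf 1_E\Delta\mid c\in T]\ \ge\ \tfrac34G_T-2(1-p)^kRG_T\ \ge\ \tfrac14G_T.$$

By (7) and Lemma A.1(c), some choice of representatives satisfies

$$\mathcal L^{(k)}(f)-\mathcal L^{(k)}(\tilde f)\ge\frac{\beta G}4\ge\frac{\beta W(f)}{20d}.$$

The loss of a component-indistinguishable representation is a continuous function of finitely many unit vectors. It therefore attains its minimum, which by the last display is the global minimum. Every minimizer has $W(f)=0$, so $f=\mu_c$ holds $\mathcal D_c$-almost surely for each $c$. If $a$ and $b$ are adjacent, then $\mathcal D_a$ and $\mathcal D_b$ are not mutually singular, and hence $\mu_a=\mu_b$. ∎

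**Proof of Theorem 3.3.** Repeat the preceding proof with the single component $T=\mathcal C$ and with $p=1/B\le1/2$. The measure $\mathcal D-p\mathcal D_c$ is nonnegative, and $(1-p)^k\le e^{-k/B}\le1/(4R)$. Lemmas A.1–A.3 did not use finiteness of $\mathcal C$. We obtain $\mathcal L^{(k)}(f)\ge1+\beta G/4$. If $G=0$, then $W(f)=V=0$ by Lemmas A.1 and A.2, so $f$ is almost everywhere constant. ∎

### A.2 The collapse threshold

Let $\psi(s)=s(1-s)^k$. On $[0,1]$ its derivative $(1-s)^k-ks(1-s)^{k-1}$ is a difference of two probabilities, so $\psi$ is $1$-Lipschitz.

**Lemma A.4.** *Let $\chi$ be a finite-valued function on $\mathcal X$. Let $f(x)=u_{\chi(x)}$, where $u_a^\top u_b=1-t$ for $a\ne b$ and $0<t\le1/\beta$. The hinge NCE loss of $f$ is*

$$1+\beta t\Big(\Pr[\chi(x^+)\ne\chi(x)]-\sum_a\psi\big(\Pr[\chi(x)=a]\big)\Big).$$

*Proof.* We have $\Delta=t\,\mathbf 1[\chi(x^+)\ne\chi(x)]-t\,\mathbf 1[\chi(x_i^-)\ne\chi(x)\text{ for all }i]$, and $1+\beta\Delta\ge0$. Take expectations. ∎

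If the overlap graph is disconnected, the indicator $\chi$ of one component gives loss below $1$ for every $k$.

**Proof of Theorem 3.4.** *Lower bound.* Fix $S$, and put $\eta_S=\sum_{c\in S}\eta_c$ and $\chi=\mathbf 1[\eta_S\ge1/2]$. Then

$$\varepsilon_S:=\Pr\big[\chi(x)\ne\mathbf 1[c\in S]\big]=\mathbb E\min\{\eta_S,1-\eta_S\}\le2\,\mathbb E[\eta_S(1-\eta_S)]=2\omega(S).$$

Moreover, $\Pr[\chi(x^+)\ne\chi(x)]\le2\varepsilon_S$ and $|\Pr[\chi(x)=1]-\rho(S)|\le\varepsilon_S$. Lemma A.4 with $t=\min\{1,1/\beta\}$ gives a representation with loss at most

$$1+\beta t\big(3\varepsilon_S-\psi(\rho(S))\big)\le1+\beta t\big(6\omega(S)-p(1-\rho(S))^k\big).$$

At $k=k^*$ this must be at least $1$, so $(1-\rho(S))^{k^*}\le6\omega(S)/p$. Take logarithms, use $\rho(S)\ge p$, and maximize over $S$.

*Upper bound, step 1: one edge.* Put $H(\theta)=\min\{4/\theta^2,\,5d/\theta\}$. This function is decreasing, and $H(\theta)\ge4/\theta$ on $(0,1]$.

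Let $ab$ be an edge of weight $\theta$, and let $z$ be the mean of $f$ under the probability measure $\nu=\eta_a\eta_b\mathcal D/\theta$. We have $\nu\le(\rho_a/\theta)\mathcal D_a$ and $\rho_aG_a\le G$. So Lemma A.1 gives

$$\|z-\mu_a\|^2=\mathbb E_{x,y\sim\nu}[g_a(x)^\top g_a(y)]\le\frac{4G}{\theta^2},\qquad\|z-\mu_a\|^2\le\mathbb E_\nu\|g_a\|^2\le\frac{5dG}\theta,$$

and also $|\mu_a^\top(z-\mu_a)|\le2G/\theta$. Thus $\|z-\mu_a\|^2\le H(\theta)G$ and $\big|\|z\|^2-\|\mu_a\|^2\big|\le2H(\theta)G$. The same bounds hold for $b$, so

$$\|\mu_a-\mu_b\|\le2\sqrt{H(\theta)G},\qquad\big|\|\mu_a\|^2-\|\mu_b\|^2\big|\le4H(\theta)G.$$

*Step 2: one path.* Suppose that $c$ and $b$ are joined by a path whose weights are all at least $\theta$. Summing over at most $C-1$ edges gives

$$\mu_c^\top(\mu_c-\mu_b)=\tfrac12\|\mu_c-\mu_b\|^2+\tfrac12\big(\|\mu_c\|^2-\|\mu_b\|^2\big)\le2C^2H(\theta)G.\tag{8}$$

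*Step 3: tuples without collisions.* Condition on the anchor's class $c$ and on the classes of the negatives. Suppose that the latter form a set $U$ with $c\notin U$. Let $\theta>0$ be the largest number such that a path with all weights at least $\theta$ joins $c$ to $U$. Let $S$ be the set reachable from $c$ along edges of weight greater than $\theta$.

Then $S\cap U=\emptyset$. Every edge leaving $S$ has weight at most $\theta$, so $\omega(S)\le C^2\theta$. By (8), the conditional mean of $\Delta$ is at least $-2C^2H(\omega(S)/C^2)\,G$.

For fixed $c$ the possible sets $S$ are nested, so there are fewer than $C$ of them. Each arises with probability at most $(1-\rho(S))^k$. Tuples with collisions are bounded as in the proof of Theorem 3.2. Altogether,

$$\mathbb E\Delta\ \ge\ G\Big(\Pr[\mathrm{Bin}(k,p)\ge2]-2C^3\max_S\,(1-\rho(S))^kH\big(\omega(S)/C^2\big)\Big).$$

*Step 4: conclusion.* If $k\ge K+N\log(20dC^5)$, then $(1-\rho(S))^k\le\omega(S)/(20dC^5)$ for all $S$. If $k\ge2K+N\log(16C^7)$, then $(1-\rho(S))^k\le\omega(S)^2/(16C^7)$ for all $S$.

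In either case the subtracted term is at most $1/2$, and Lemma A.3 applies. Hence $\mathcal L^{(k)}(f)\ge1+\beta G/4$. As before, $G=0$ forces $f$ to be almost everywhere constant. ∎

**Proof of Theorem 3.5.** *The model.* Let $m=\lceil C/\delta^2\rceil$. The inputs are the *pure* points $(c,j)\in\mathcal C\times[m]$ and the *ambiguous* points $\{a,b\}$ with $a\ne b$. The distribution $\mathcal D_c$ spreads mass $1-\delta$ uniformly over the points $(c,j)$, and mass $\delta$ uniformly over the pairs containing $c$.

Every edge has weight $\delta/(2C(C-1))$. The formula after Definition 2.1 then gives $\lambda=\delta C/(2(C-1))\in[\delta/2,\delta]$. Singletons minimize both $\rho(S)$ and $\omega(S)$, so $K=N\log(2C/\delta)$.

*The representation.* Take orthonormal vectors $e_0$, $e_c$ and $e_{c,j}$. There are $1+C+Cm\le2C^2/\delta^2$ of them. With $t=\frac12\min\{1,1/\beta\}$, put

$$f(c,j)=\sqrt{1-2t}\,e_0+\sqrt t\,(e_c+e_{c,j}),\qquad f(\{a,b\})=\sqrt{1-2t}\,e_0+\sqrt t\,(e_a+e_b).$$

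Write $x\approx y$ if the support of some class contains both points. Then

$$f(x)^\top f(y)=1-2t+t\,\mathbf 1[x\approx y]+t\,\mathbf 1[x=y].$$

We always have $x\approx x^+$ and $1+\beta\Delta\ge0$. Therefore

$$\frac{\mathcal L^{(k)}(f)-1}{\beta t}=\Pr[\exists i:x_i^-=x]-\Pr[\forall i:x_i^-\not\approx x]-\Pr[x^+=x].\tag{9}$$

*The estimate.* The first probability in (9) is at most

$$k\sum_x\mathcal D(x)^2\le k\Big(\frac1{Cm}+\frac{2\delta^2}{C(C-1)}\Big)\le\frac{5k\delta^2}{C^2}.$$

The anchor is pure with probability at least $1/2$, and the support of its class has $\mathcal D$-mass $(1+\delta)/C$. So the second probability is at least $\frac12e^{-k/N'}$, where $N'$ is defined by $e^{-1/N'}=1-(1+\delta)/C$. From $1/N'-1/N=\log\frac{C-1}{C-1-\delta}\le\frac{2\delta}{C-1}$ we get $N/(1+4\delta)\le N'\le N\le C$.

Let $\Lambda=\log(C/\delta^2)$, and suppose that $k\le N'(\Lambda-\log(11\Lambda))$. Then the first probability is at most $5\Lambda e^{-\Lambda}$, and the second is at least $\frac{11}2\Lambda e^{-\Lambda}$. Hence $\mathcal L^{(k)}(f)<1$, and $k<k^*$. Together with Theorem 3.2,

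$$\frac{N\,(\Lambda-\log(11\Lambda))}{1+4\delta}\ \le\ k^*\ \le\ \big\lceil N(\Lambda+\log64)\big\rceil.$$

As $\delta\to0$, we have $\Lambda\to\infty$ uniformly in $C$, and the theorem follows. ∎

**Remark A.5.** Take the same model with $m=1$ and $\delta\le1/3$.

First, suppose that negatives are drawn only from classes other than the anchor's. Identity (9) still holds, and no negative can equal a pure anchor. So the right side of (9) is at most $\delta-(1-\delta)^2<0$ for every $k$.

Second, keep the original sampling, but replace $f(x)^\top f(y)$ by the score $t\,\mathbf 1[x\approx y]$. The loss is then $1-\beta t\Pr[\forall i:x_i^-\not\approx x]<1$ for every $k$.

### A.3 Uniform classes

For $0\le t\le C/(C-1)$, the $C\times C$ matrix with unit diagonal and off-diagonal entries $1-t$ is positive semidefinite. So it is the Gram matrix of unit vectors in $\mathbb R^d$ whenever $d\ge C$. Put $q=(1-1/C)^k=e^{-k/N}$.

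**Proof of Theorem 3.6.** Let $a,a^+,a_1,\dots,a_k$ be the cells of the points of a tuple. Given the cells, the points are independent, with the corresponding laws $\nu$. The cells $a,a_1,\dots,a_k$ are independent and uniform. The cell $a^+$ equals $a$ with probability $1-\sigma$, and is otherwise uniform over the remaining cells.

*Reduction to one parameter.* Given $f$, put $u_a=\mathbb E_{\nu_a}f$ and

$$t:=\frac1C\sum_a\|u_a\|^2-\frac1{C(C-1)}\sum_{a\ne b}u_a^\top u_b.$$

This is $C/(C-1)$ times the variance of $u_a$ for uniform $a$, so $0\le t\le C/(C-1)$. Condition on the *pattern*, which records which of $a^+,a_1,\dots,a_k$ equal $a$. The conditional mean of $v_i$ is $\bar v_i=t(\mathbf 1[a^+=a]-\mathbf 1[a_i=a])$. By Jensen's inequality,

$$\mathcal L^{(k)}(f)\ge\Psi(t):=\mathbb E\,\ell(\bar v),$$

and $t$-equiangular representations attain equality.

*The case of equality.* Conversely, suppose that equality holds. Consider the two patterns in which $a^+\ne a$ and either all or none of the $a_i$ equal $a$. Both have positive probability. On each of them, $v_1=v_2$ almost surely. For the logistic loss this follows from strict convexity. For the hinge loss it follows because, for $i=1,2$, we have $\ell(v)\ge1-\beta v_i$ while $\ell(\bar v)=1-\beta\bar v_i$.

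The first pattern and Lemma A.1(c), applied to $\nu_a$, show that $f=u_a$ almost everywhere on each cell. The second pattern then shows that $u_a^\top u_b$ does not depend on $b\ne a$. By symmetry of the Gram matrix, $f$ is $t$-equiangular. It remains to minimize $\Psi$ over $[0,C/(C-1)]$.

*Hinge loss.* Here

$$\Psi(t)=1-(1-\sigma)q\min\{\beta t,1\}+\sigma(1-q)\beta t.$$

The slope is $\beta(\sigma-q)$ for $t<1/\beta$, and it is positive for $t>1/\beta$. This proves parts 1 and 2.

*Logistic loss.* We use the usual optimal-score argument (van den Oord et al., 2018). Shuffle the positive among the negatives. Given all the cells, the posterior probability that a candidate is the positive is proportional to $1-\sigma$ if it lies in cell $a$, and to $\sigma/(C-1)$ otherwise.

Now $\Psi(t)$ is the log loss of the predictor that uses the weights $e^{\beta t}$ and $1$ instead. By Gibbs' inequality, $\Psi$ is minimized over $\mathbb R$ when $e^{\beta t}=(1-\sigma)(C-1)/\sigma$. This value of $t$ is positive because $\sigma<1-1/C$. Since $\Psi$ is strictly convex, part 3 follows. ∎

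**Proof of Theorem 3.7.** Let $\chi$ be a Bayes classifier, and let $c_i$ be the class of $x_i^-$. In both parts we bound the error of the classifier $w_c=\mu_c$.

*Hinge loss.* We have $\Pr[\chi(x^+)\ne\chi(x)]\le2\varepsilon$ and $\sum_a|\Pr[\chi(x)=a]-1/C|\le2\varepsilon$. So Lemma A.4 with $t=1/\beta$ gives $\inf\mathcal L^{(k)}\le1-q+4\varepsilon$.

Now condition on the classes. If some $c_i=c$, then $v_i$ has mean zero, so the mean loss of $f$ is at least $1$. Otherwise, by Jensen's inequality, the mean loss is at least $\Pr[f(x)^\top(\mu_c-\mu_{c_1})\le0]$. Given that there is no collision, $c_1$ is uniform over the classes other than $c$. A union bound therefore gives

$$\mathcal L^{(k)}(f)\ge1-q+\frac{q\,\mathrm{Err}(f)}{C-1}.$$

Hence $\mathrm{Err}(f)\le5(C-1)\varepsilon/q$.

*Logistic loss.* For a matrix $Y$ with zero diagonal, put $\Phi(Y)=\mathbb E\,\ell(Y_{cc_1},\dots,Y_{cc_k})$. For $a\ne b$, let $Y_{ab}=\mu_a^\top(\mu_a-\mu_b)$ and $Y^*_{ab}=C/(C-1)$. Jensen's inequality gives $\Phi(Y)\le\mathcal L^{(k)}(f)$.

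The value $\Phi(Y^*)$ is the loss obtained by sending each point to the simplex vertex of its true class. Compare this with the representation that sends $x$ to the vertex of $\chi(x)$.

- With probability at most $2\varepsilon$, the anchor or the positive is misclassified. The loss then changes by at most $4\beta$.
- Otherwise, all $k+1$ terms inside the logarithm lie in $[e^{-2\beta},1]$. If $j$ negatives are misclassified, the loss rises by at most $je^{2\beta}/(k+1)$.

It follows that

$$\Phi(Y)-\Phi(Y^*)\le(1+8\beta+e^{2\beta})\,\varepsilon.\tag{10}$$

Put $h=Y-Y^*$ and $c_0=c$. Along the segment from $Y^*$ to $Y$, the entries of each row differ by at most $2$. So the softmax weights $\pi_0,\dots,\pi_k$ of the candidates are all at least $e^{-2\beta}/(k+1)$.

By symmetry, the off-diagonal partial derivatives of $\Phi$ at $Y^*$ have a common value $-\gamma$. The bound on the weights gives $\gamma\ge\beta e^{-2\beta}/(2C^2)$. Also,

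$$-\sum_{a,b}h_{ab}=C^2-C\sum_a\|\mu_a\|^2+\Big\|\sum_a\mu_a\Big\|^2\ge C^2W(f).$$

Let $\|h\|_\infty$ be the largest absolute value of an entry of $h$. The second derivative of $\Phi$ along the segment is

$$\beta^2\,\mathbb E\sum_{0\le i<j\le k}\pi_i\pi_j(h_{cc_i}-h_{cc_j})^2\ \ge\ \frac{\beta^2e^{-4\beta}}{4C^3}\|h\|_\infty^2.$$

Indeed, there are at least $(k+1)^2/4$ pairs $i<j$. For each of them, the event $\{c=c_i=a,\ c_j=b\}$ has probability at least $C^{-3}$. By Taylor's theorem,

$$\Phi(Y)-\Phi(Y^*)\ge\frac{\beta e^{-2\beta}}2W(f)+\frac{\beta^2e^{-4\beta}}{8C^3}\|h\|_\infty^2.\tag{11}$$

If $\|h\|_\infty>1/2$, then $\mathrm{Err}(f)\le1\le4\|h\|_\infty^2$. Otherwise $Y_{cb}\ge1/2$ for all $b\ne c$. An error at $x$ then implies $(\mu_c-f(x))^\top(\mu_c-\mu_b)\ge1/2$ for some $b$, and so $\|f(x)-\mu_c\|\ge1/4$. By Markov's inequality, $\mathrm{Err}(f)\le16W(f)$. In both cases (10) and (11) give $\mathrm{Err}(f)\le\kappa\varepsilon$, with $\kappa$ depending only on $\beta$ and $C$. ∎
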